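\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\poly}{poly}

\title{A Power-Law Dichotomy for Bayesian Security Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Nash equilibria of Bayesian security games in which identical
resources each cover one target and both players' payoffs may depend on the
attacker's type. Every possible attack has two positive \emph{stakes}: the
amount $\alpha$ that the attacker loses by being caught, and the amount
$\beta$ that the defender gains by catching him. We determine the complexity
of these games for every fixed set of allowed stake pairs. If the pairs obey a
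power law ($\beta=c\alpha^q$ with $q\ge0$, or $\alpha$ constant), then an exact
equilibrium can be computed in polynomial time, using recent algorithms for
$\ell_p$-contractions. For every other set the problem is PPAD-complete, even
when each player has a single resource. We also prove that equilibria are
always interchangeable if and only if the pairs obey a power law with
$0<q<\infty$. The catcher-evader games of Li, Conitzer and Korzhyk correspond
to $q=0$, and zero-sum games to $q=1$.
\end{abstract}

\section{Introduction}

In a security game, a defender assigns scarce resources to targets at random
while an attacker decides where to strike~\cite{Kiek09}. If the attacker can
observe the defender's mixed strategy, the usual solution concept is a
Stackelberg strategy. Otherwise it is Nash equilibrium (NE). When the attacker's
preferences are known, NE is well understood: it can be computed in
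polynomial time, and equilibria are \emph{interchangeable}, so the players do
not have to agree on which one to play~\cite{KYKCT11,KCP11}.

Applications, however, have involved several attacker types from the
start~\cite{Paru08}. Li, Conitzer and Korzhyk~\cite{LCK16} introduced
\emph{catcher-evader} (CE) games to study this Bayesian setting. They showed
that Stackelberg strategies are strongly NP-hard to compute, gave an NE
algorithm with an exponential bound on its running time, and asked whether
polynomial time is possible. Conitzer~\cite{Con26} recently restated the
question.

CE games assume that the value of catching an attacker does not depend on who
he is. The model of~\cite{Paru08} makes no such assumption, and it is a strong
one: it treats a smuggler and a terrorist at the same checkpoint alike. Zero-sum
Bayesian games allow the dependence and can be solved by linear programming, but
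they are restrictive in a different way. In this paper we ask which
relationships between the two players' payoffs make Bayesian security games
tractable.

If type $i$ attacks target $\psi$, let $\alpha_{i,\psi}>0$ be the amount he
loses when $\psi$ is covered rather than uncovered, and let
$\beta_{i,\psi}>0$ be the amount the defender gains. We call these the
\emph{stakes}. Following the approach of Schaefer~\cite{Sch78} to
satisfiability, we fix a nonempty set $\Lambda\subseteq\mathbb Q_{>0}^2$, finite
or infinite, and consider the \emph{$\Lambda$-games}: those with every
$(\alpha_{i,\psi},\beta_{i,\psi})$ in $\Lambda$. The prior, the rewards for
uncovered targets, and the numbers of types, targets and resources are
unrestricted. (Section~\ref{sec:notation} gives the formal model, which has no
scheduling constraints.) We say that $\Lambda$ has \emph{exponent}
$q\in[0,\infty)$ if $\beta/\alpha^q$ is constant on $\Lambda$, and exponent
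$\infty$ if $\alpha$ is constant on $\Lambda$.

\begin{theorem}\label{thm:main}
Fix a nonempty $\Lambda\subseteq\mathbb Q_{>0}^2$.
\begin{enumerate}
\item[(a)] If $\Lambda$ has an exponent in $[0,\infty]$, then an exact NE of a
$\Lambda$-game can be computed in deterministic polynomial time.
\item[(b)] Otherwise, computing an NE of a $\Lambda$-game is PPAD-complete, even
if the defender and each attacker type have one resource.
\item[(c)] The NE of every $\Lambda$-game are interchangeable if and only if
$\Lambda$ has an exponent in $(0,\infty)$.
\end{enumerate}
\end{theorem}

\begin{table}[ht]
\centering\small
\begin{tabular}{l|c|c|c}
Allowed stakes $\Lambda$ & Exponent & Computing an NE & Always interchangeable\\
\hline
$(1,1),(2,1)$ & $0$ & polynomial & no\\
$(1,1),(2,2),(3,3)$ & $1$ & polynomial & yes\\
$(1,1),(2,4),(3,9)$ & $2$ & polynomial & yes\\
$(1,1),(1,2)$ & $\infty$ & polynomial & no\\
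$(1,1),(2,4),(3,8)$ & none & PPAD-complete & no\\
$(1,2),(2,1)$ & none & PPAD-complete & no
\end{tabular}
\caption{Examples of Theorem~\ref{thm:main}.}\label{tab:examples}
\end{table}

Table~\ref{tab:examples} gives examples. We point out four features of the
result.
(1)~The algorithm also allows the stakes to be rescaled separately for each type
and each target. In that form, $q=0$ includes all CE games, which answers the
question of~\cite{LCK16}, and $q=1$ includes the zero-sum games. These two
classes therefore belong to a one-parameter family of tractable ones.
(2)~It is not enough for the players to agree on which attacks matter most. If
$\beta=\varphi(\alpha)$ for a fixed increasing function $\varphi$, the problem is
PPAD-complete unless $\varphi$ is a multiple of a power. Already
$\beta=\alpha+1$ is hard.
(3)~The hardness extends to well-supported approximate equilibria of
inverse-polynomial accuracy.
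(4)~Part (c) shows that the interchangeability theorem of~\cite{LCK16} needs a
nondegeneracy assumption; see Section~\ref{sec:inter}.

For part (a), we show that in a game with exponent $q$, a natural adjustment
process is nonexpansive in the $\ell_{q+1}$ norm. We then use the fixed-point
algorithm of Fan and Kim~\cite{FK26} as a black box. Their theorem takes the
$\ell_\infty$ case from~\cite{OAI26}; even $p$ is due to~\cite{DFZ26}, and
$\ell_1$ was also treated in~\cite{CD26}. For part (b), we show that every
$\Lambda$ without an exponent can be used to build a one-way amplifier out of
attacker types. With these amplifiers, the attackers can present the defender
with an arbitrary bimatrix game.

\section{Notation}\label{sec:notation}

We keep the notation of~\cite{LCK16} where possible. A \emph{typed CE game} has
a catcher (player $0$), a set $N^+=\{1,\dots,n\}$ of evaders, and a set $\Psi$ of
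$m$ sites. Player $i\in N=\{0\}\cup N^+$ chooses amounts
$x_{i,\psi}\in[0,\ell_{i,\psi}]$ with $\sum_\psi x_{i,\psi}=r_i$, where
$0\le r_i\le\sum_\psi\ell_{i,\psi}$. We write $y_\psi=x_{0,\psi}$ for the
catcher's \emph{coverage}. Up to terms that do not depend on its own strategy,
player $i$ has utility $\sum_\psi\mu_{i,\psi}x_{i,\psi}$, where the
\emph{per-resource utilities} are
\[
\mu_{0,\psi}=b_{0,\psi}+\sum_{i\in N^+}\beta_{i,\psi}x_{i,\psi},
\qquad
\mu_{i,\psi}=b_{i,\psi}-\alpha_{i,\psi}y_\psi\quad(i\in N^+).
\]
The base utilities $b$ are arbitrary and the stakes $\alpha,\beta$ are positive.
All data are rational, and $L$ is their total bit length. A $\Lambda$-game is a
typed CE game whose stake pairs all lie in $\Lambda$.

By linear programming duality, a feasible profile $x$ is an NE if and only if
there are \emph{thresholds} $\theta_i$ such that for all $i\in N$ and
$\psi\in\Psi$,
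\begin{equation}\label{eq:threshold}
x_{i,\psi}>0\ \Rightarrow\ \mu_{i,\psi}\ge\theta_i,
\qquad
x_{i,\psi}<\ell_{i,\psi}\ \Rightarrow\ \mu_{i,\psi}\le\theta_i .
\end{equation}
The NE are \emph{interchangeable} if the catcher's strategy from any NE and the
evaders' strategies from any other together form an NE.

A game has \emph{exponent} $q\in[0,\infty)$ if there are positive reals
$\lambda_i,\nu_\psi$ with
\begin{equation}\label{eq:power}
\beta_{i,\psi}=\lambda_i\,\nu_\psi\,\alpha_{i,\psi}^{\,q}
\qquad(i\in N^+,\ \psi\in\Psi).
\end{equation}
It has exponent $\infty$ if there are positive reals with
$\alpha_{i,\psi}=\lambda_i\nu_\psi$; then $\beta$ is unrestricted. If $\Lambda$
has exponent $q$, so does every $\Lambda$-game.

\section{Reducing Games to Typed CE Games}

\subsection{Security Games}

Consider a Bayesian security game in which the defender covers $k_0$ targets,
and an attacker of type $i$, who occurs with probability $p_i$, attacks $k_i$
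targets. Utilities add over the attacked targets. We take the targets as sites
and set $r_0=k_0$, $\ell_{0,\psi}=1$, $b_{0,\psi}=0$, $r_i=p_ik_i$ and
$\ell_{i,\psi}=p_i$. We let $b_{i,\psi}$ be the utility of type $i$ for attacking
$\psi$ when it is uncovered. As in~\cite{LCK16}, expected utilities depend only
on marginal probabilities, and all feasible marginals can be efficiently realized
by mixed strategies. So the NE of the typed CE game give exactly the Bayes-Nash
equilibria of the security game.

We call the game \emph{basic} if $k_0=k_1=\dots=k_n=1$. In a basic game we call
$r_i$ the \emph{mass} of type $i$ and $\mu_{0,\psi}$ the \emph{load} of $\psi$. A
site is \emph{covered} if $y_\psi>0$. A profile is an
\emph{$\epsilon$-well-supported NE} if every covered site has load within
$\epsilon$ of the maximum, and every type uses only sites whose per-resource
utility is within $\epsilon$ of his best. An exact NE is the case $\epsilon=0$.
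In constructions we allow the masses to have any sum, since normalizing them
only rescales the loads.

\subsection{CE Games and Zero-Sum Games}

A CE game of~\cite{LCK16}, with utility changes $d_{0,\psi}>0$ and
$d_{i,\psi}<0$, is the typed CE game with $\alpha_{i,\psi}=-d_{i,\psi}$ and
$\beta_{i,\psi}=d_{0,\psi}$. It has exponent $0$. A zero-sum Bayesian security
game has $\beta=\alpha$, hence exponent $1$. If the loss from being caught
depends on the attacker's type but not on the target, the game has exponent
$\infty$.

\section{Complexity without a Power Law}\label{sec:hard}

\begin{theorem}\label{thm:hard}
If $\Lambda$ has no exponent in $[0,\infty]$, then computing an NE of a basic
$\Lambda$-game is PPAD-hard. This holds even for $\epsilon$-well-supported NE,
with payoffs bounded by a constant and $1/\epsilon$ bounded by a polynomial in
the size of the game (both depending on $\Lambda$).
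\end{theorem}

Consider a type who chooses between a left site and a right site. Suppose that
his stake is much larger on the left, while the catcher's stake is much larger on
the right. His choice then depends almost entirely on the coverage of the left
site, and it affects almost only the load of the right site. He thus carries a
signal in one direction. The set $\Lambda$ need not contain such extreme stakes,
so we simulate this type by several types placed in series.

A \emph{chain} of length $t$ consists of \emph{left stakes}
$(\alpha_h,\beta_h)\in\Lambda$ and \emph{right stakes}
$(\alpha'_h,\beta'_h)\in\Lambda$ for $h=1,\dots,t$. We put $A_0=B_0=1$ and
\[
A_h=A_{h-1}\,\alpha_h/\alpha'_h,\qquad
B_h=B_{h-1}\,\beta_h/\beta'_h,\qquad A=A_t,\qquad B=B_t .
\]

\begin{lemma}\label{lem:chain}
If $\Lambda$ has no exponent in $[0,\infty]$, then some chain has $A>1>B$. If
$\Lambda$ has no exponent in $(0,\infty)$, then some chain has $A\ge1\ge B$ and
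$(A,B)\ne(1,1)$.
\end{lemma}

\begin{proof}
Consider the points $(\log\alpha,\log\beta)$ for $(\alpha,\beta)\in\Lambda$. The
vectors $(\log A,\log B)$ of all chains form the additive group generated by the
differences of these points. If the points are not collinear, this group contains
a lattice of rank two, which meets every open quadrant. If they are collinear and
$\Lambda$ has no exponent, then there are at least two points and their line has
negative slope, so one difference suffices. This proves the first claim. For the
second, it remains to consider at least two points on a horizontal or vertical
line. Again one difference suffices.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Given a $D\times D$ bimatrix game $(P,Q)$ with entries in $[0,1]$, it is
PPAD-hard to find a $1/D$-well-supported equilibrium~\cite{CDT09}. We first apply
the standard symmetrization. With $J$ the all-ones matrix, let
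\[
M=\begin{pmatrix}0&P+J\\(Q+J)^{\mathsf T}&0\end{pmatrix}.
\]
It suffices to find $s\in\mathbb R_{\ge0}^{2D}$ such that
\begin{equation}\label{eq:goal}
\textstyle\frac12\le\sum_js_j\le1,\qquad
s_j>0\ \Rightarrow\ (Ms)_j\ge\max_k(Ms)_k-\frac1{16D}.
\end{equation}
Indeed, let $\sigma_1\ge\sigma_2$ be the sums of the two halves of $s$, so
$\sigma_1\ge1/4$. The entries of $Ms$ are at most $2\sigma_2$ on the heavier half
and at least $\sigma_1$ on the other. Hence $2\sigma_2\ge1/4-1/16$, and
$\sigma_2\ge1/16$. Normalizing the two halves therefore gives a
$1/D$-well-supported equilibrium of $(P,Q)$.

\medskip\noindent\textbf{Parameters.}
Let $G=256D^2$. By repeating the chain of Lemma~\ref{lem:chain} $O(\log D)$
times, we obtain a chain with $A\ge G$ and $B\le1/G$. Its length is
$t=O(\log D)$, so all $A_h$, $B_h$ and their inverses are bounded by a polynomial
in $D$. Let
\[
K=\Big\lceil16D^2G^2\sum_{h=0}^t\big(A_h+B_h/B\big)\Big\rceil,\qquad
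\xi=\frac1{tAG},\qquad
\epsilon=\min\Big\{\frac1{K^2},\ \frac{\xi}{K}\min_{h\ge1}\alpha'_hA_h\Big\}.
\]

\noindent\textbf{Construction.}
For each type we specify a set of sites, his \emph{options}. At the other sites
he has a fixed pair of stakes from $\Lambda$, and a base utility at least $1$
below any utility he can get from an option. So he never uses those sites. A
\emph{captive} type has one option, with base utility $0$ and that fixed pair of
stakes. By choosing his mass, we can add any positive rational load to a site.

(a) For each $j\in\{1,\dots,2D\}$ there is a \emph{block} $S_j$ of $K$ sites.

(b) For each $(j,k)$ with $M_{j,k}>0$ and each $\tau\in\{1/G,2/G,\dots,1\}$ there
is a \emph{wire} from $S_k$ to $S_j$. This gives $2D^2G$ wires. A wire has its own
sites $v_1,\dots,v_{t-1}$, called \emph{relays}, and its own types $1,\dots,t$,
called \emph{links}. Link $h$ has the left option $v_{h-1}$, with stakes
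$(\alpha_h,\beta_h)$, and the right option $v_h$, with stakes
$(\alpha'_h,\beta'_h)$. Here $v_0$ stands for all sites of $S_k$, and $v_t$ for all
sites of $S_j$. The right options of link $t$ have base utility
$-\alpha'_tA\tau/K$, and all other options have base utility $0$. Let
\[
W_h=\frac{M_{j,k}}G\cdot\frac B{B_h}\qquad(0\le h\le t).
\]
Link $h$ has mass $W_{h-1}/\beta_h=W_h/\beta'_h$. He therefore contributes load
$W_{h-1}$ if he goes left and $W_h$ if he goes right. Since $M_{j,k}\ge1$,
\begin{equation}\label{eq:W}
\sum_{h=0}^t\frac1{W_h}\le\frac K{16D^2G}.
\end{equation}

(c) Let $\Theta$ be $1$ plus the largest $W_h$ in any wire. Captive types add load
$\Theta$ to each block site and load $\Theta-W_h$ to each relay $v_h$.

The game has polynomial size, its payoffs are bounded by a constant (as $A\le K$),
and its total mass and $1/\epsilon$ are polynomial in $D$. Normalizing the masses
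thus costs only a polynomial factor in accuracy. It remains to obtain
\eqref{eq:goal} from any $\epsilon$-well-supported NE. Fix one, and let
\[
s_j=K\min_{v\in S_j}y_v .
\]

\noindent\textbf{Levels and loads.}
In a wire from $S_k$ to $S_j$, define the \emph{level} of a site $v$ to be $Ky_v$
for $v\in S_k$, $Ky_v/A_h$ for the relay $v_h$, and $Ky_v/A+\tau$ for $v\in S_j$.
The utility of link $h$ at any of his options is $-\alpha'_hA_h/K$ times its
level. So he uses only options whose level is within $\xi$ of his lowest one. Let
$\pi_h$ be the lowest level at position $h$; in particular $\pi_0=s_k$ and
$\pi_t=\tau+s_j/A$. Let $f_h$ be the fraction of link $h$'s mass that goes right.
Relay $v_h$ then has load
\[
\Theta+W_h(f_h-f_{h+1}).
\]
Write the maximum load as $\Theta+\vartheta$, where $\vartheta\ge0$. Let $E_j$ be
the total load that links put on $S_j$. Then $E_j\le K\vartheta$.

\medskip\noindent\textbf{Step 1: covered sites have load above $\Theta$.}
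In any wire, put $f_0=1$ and $f_{t+1}=0$. The bounds on relay and block loads give
$W_h(f_h-f_{h+1})\le K\vartheta$ for $0\le h\le t$. Dividing by $W_h$ and summing
gives $1\le K\vartheta\sum_h1/W_h$. By \eqref{eq:W},
$\vartheta>1/K^2\ge\epsilon$, which proves the claim.

\medskip\noindent\textbf{Step 2: most coverage is spread evenly within blocks.}
If relay $v_h$ is covered, then $f_h>0$ by Step~1, so $\pi_h\le\pi_{h-1}+\xi$. If
it is not covered, then $\pi_h=0$. Hence
\begin{equation}\label{eq:levels}
\pi_h\le s_k+h\xi\le2\qquad(0\le h<t).
\end{equation}
The relays therefore have total coverage at most
$2D^2G\cdot2\sum_hA_h/K\le1/4$. A covered site $v\in S_j$ is used by some link,
again by Step~1. That link has all of $S_j$ among his options, so
$Ky_v\le s_j+A\xi$. The coverage of $S_j$ thus lies between $s_j$ and $s_j+1/G$.
This gives $1\ge\sum_js_j\ge3/4-2D/G\ge1/2$, the first part of \eqref{eq:goal}.

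If $s_j>0$, then all of $S_j$ is covered, so
\begin{equation}\label{eq:E}
E_j\ge K(\vartheta-\epsilon)\ge K\vartheta-1/G\ge\max_kE_k-1/G .
\end{equation}
The rows and columns of $M$ have sums at most $2D$. So the wires entering a block
give it load at most $2D$, and the wires leaving it give it load at most
$2DB\le2D/G$. As some $s_j$ is positive, \eqref{eq:E} yields $K\vartheta\le4D$.

\medskip\noindent\textbf{Step 3: each wire compares $s_k$ with $\tau$.}
Suppose that $s_k<\tau-1/G$. Then \eqref{eq:levels} and $t\xi\le1/G$ give
$\pi_{t-1}<\pi_t-\xi$, so $f_t=0$.

Suppose that $s_k>\tau+2/G$. Since $s_j/A\le1/G$, we have $\pi_0>\pi_t+t\xi$. So
some link $h$ has $\pi_{h-1}>\pi_h+\xi$, and hence $f_h=1$. Across each later
relay $v_g$ we have $f_g-f_{g+1}\le\vartheta/W_g$. By \eqref{eq:W} and
$K\vartheta\le4D$, we get $f_t\ge1-1/G$.

\medskip\noindent\textbf{Step 4: the loads approximate $Ms$.}
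Consider the $G$ wires from $S_k$ to $S_j$. By Step~3, at most $Gs_k+1$ of them
have $f_t>0$, and at least $Gs_k-3$ have $f_t\ge1-1/G$. So their average value of
$f_t$ lies in $[s_k-4/G,\,s_k+1/G]$. Their load on $S_j$ is $M_{j,k}$ times this
average. Summing over $k$ and adding the wires that leave $S_j$, we obtain
\[
-8D/G\le E_j-(Ms)_j\le4D/G\qquad\text{for all }j.
\]
With \eqref{eq:E}, this shows that $s_j>0$ implies
$(Ms)_j\ge\max_k(Ms)_k-13D/G$. Since $13D/G\le1/(16D)$, we have
\eqref{eq:goal}.
\end{proof}

Lemma~\ref{lem:ppad} below gives membership in PPAD, which completes
Theorem~\ref{thm:main}(b).

\section{Interchangeability of NE}\label{sec:inter}

We prove interchangeability under a condition that is weaker than a power law. A
\emph{cycle} is a sequence $i_1,\psi_1,\dots,i_k,\psi_k$ of distinct evaders and
sites, with $k\ge2$ and $i_{k+1}=i_1$. Its \emph{$\alpha$-weight} is
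$\sum_h\log(\alpha_{i_h,\psi_h}/\alpha_{i_{h+1},\psi_h})$, and its
\emph{$\beta$-weight} is defined likewise. The $\alpha$-weights are the cycle costs
that~\cite{LCK16} use in their min-cost flow subroutine. We call a game
\emph{concordant} if the two weights of every cycle have the same sign ($+$, $0$
or $-$). Under \eqref{eq:power}, the $\beta$-weight is $q$ times the
$\alpha$-weight. So every game with an exponent in $(0,\infty)$ is concordant.

\begin{lemma}\label{lem:transfer}
In a concordant game, for all $w\in\mathbb R^\Psi$ and $u\in\mathbb R^{N^+}$ there
are $Y\in\mathbb R^\Psi$ and $U\in\mathbb R^{N^+}$ such that, for all $i$ and $\psi$,
\[
\sgn Y_\psi=\sgn w_\psi,\qquad \sgn U_i=\sgn u_i,\qquad
\sgn(U_i-\beta_{i,\psi}Y_\psi)=\sgn(u_i-\alpha_{i,\psi}w_\psi).
\]
\end{lemma}

\begin{proof}
The third condition follows from the first two unless $u_i$ and $w_\psi$ are both
positive or both negative. On the positive coordinates, it prescribes whether
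$\log U_i-\log Y_\psi$ is less than, equal to, or greater than
$\log\beta_{i,\psi}$. This is a system of strict and weak difference constraints.
Such a system is infeasible if and only if its constraint graph has a simple
directed cycle of negative weight, or one of zero weight that contains a strict
constraint. The two-edge cycles come from equalities and are harmless. By
concordance, any longer obstruction is also an obstruction when $\beta$ is replaced
by $\alpha$. But $(w,u)$ solves that system. The negative coordinates are handled
in the same way.
\end{proof}

\begin{theorem}\label{thm:inter}
The NE of a concordant game are interchangeable.
\end{theorem}

\begin{proof}
Let $x,x'$ be NE with thresholds $\theta,\theta'$, labeled so that
$\theta'_0\ge\theta_0$. Let $\Delta$ denote a primed quantity minus the unprimed
one. If $\Delta y=0$ there is nothing to prove. Otherwise some $\Delta y_\psi$ is
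positive, because $\sum_\psi\Delta y_\psi=0$. From \eqref{eq:threshold},
\begin{equation}\label{eq:monotone}
\Delta x_{i,\psi}\,(\Delta\mu_{i,\psi}-\Delta\theta_i)\ge0
\qquad(i\in N,\ \psi\in\Psi).
\end{equation}
Since $\sum_\psi\Delta x_{i,\psi}=0$ for each evader, all vectors $Y,U$ satisfy
\begin{equation}\label{eq:identity}
\sum_{i\in N^+}\sum_\psi\Delta x_{i,\psi}(U_i-\beta_{i,\psi}Y_\psi)
+\sum_\psi Y_\psi(\Delta\mu_{0,\psi}-\Delta\theta_0)
+\Delta\theta_0\sum_\psi Y_\psi=0 .
\end{equation}
Take $Y,U$ from Lemma~\ref{lem:transfer}, applied to $w=\Delta y$ and
$u_i=-\Delta\theta_i$. Each term in the first two sums then has the same sign as
the corresponding product in \eqref{eq:monotone}.

These terms remain nonnegative if we replace $Y$ and $U$ by their positive parts.
Applying \eqref{eq:identity} to the positive parts therefore gives
$\Delta\theta_0=0$. Applying it next to $Y$ and $U$ shows that every product in
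\eqref{eq:monotone} is zero. So, for each player and site, at least one of
$x_{i,\psi}$ and $\mu_{i,\psi}-\theta_i$ is the same in both equilibria.

Now combine the catcher's strategy from one NE with the evaders' strategies from
the other. Give each player its threshold from the NE that its opponent is playing.
Then every pair $(x_{i,\psi},\,\mu_{i,\psi}-\theta_i)$ agrees with its value in one
of the two equilibria, so \eqref{eq:threshold} holds.
\end{proof}

\begin{theorem}\label{thm:noninter}
If $\Lambda$ has no exponent in $(0,\infty)$, then some basic $\Lambda$-game has NE
that are not interchangeable.
\end{theorem}

\begin{proof}
Take a chain with $A\ge1\ge B$ and $(A,B)\ne(1,1)$. By repeating it, we may assume
$t\ge2$. We close a single wire into a ring. The sites are $v_1,\dots,v_t$ and one
more site $o$, and we put $v_0=v_t$. Let
\[
W_h=B/B_h,\qquad \sigma=1\Big/\sum_{h=0}^{t-1}A_h,\qquad \tau=\sigma(1-1/A).
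\]
Link $h$ chooses between $v_{h-1}$ and $v_h$. His mass is $W_h/\beta'_h$, and his
stakes and base utilities are as in Section~\ref{sec:hard} with $K=1$. For some
$\Theta>\max_hW_h$, captive types add load $\Theta$ to $o$ and load $\Theta-W_h$ to
$v_h$ for $1\le h\le t$. Consider two profiles.

(i) The catcher covers only $o$, and all links go left. Link $t$ weakly prefers
left, as $\tau\ge0$, and the others are indifferent. Site $v_t$ has load
$\Theta-1+B\le\Theta$, and all other sites have load $\Theta$. This is an NE.

(ii) The catcher plays $y_{v_h}=\sigma A_h$ for $0\le h<t$, and all links go right.
All levels equal $\sigma$ and all loads equal $\Theta$. This is also an NE.

If $A>1$, then $\tau>0$, so link $t$'s strategy in (ii) is not a best response to
the coverage in (i). If $B<1$, then the coverage in (ii), which covers $v_t$, is
not a best response to the attacks in (i).
\end{proof}

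Theorems~\ref{thm:inter} and~\ref{thm:noninter} prove Theorem~\ref{thm:main}(c).

Theorem~\ref{thm:noninter} applies to CE games, so Theorem~3 of~\cite{LCK16} fails
in degenerate cases. For a small example, take a basic game with three sites, three
equally likely types, and $\beta\equiv1$. At sites $1$ and $2$, type $1$ has
utilities $-y_1$ and $-y_2$, and type $2$ has utilities $-y_1-\frac12$ and $-2y_2$.
Site $3$ is an option only for type $3$, who is captive there. Coverage $(0,0,1)$
forms an NE with the three types attacking sites $1,2,3$. Coverage
$(\frac12,\frac12,0)$ forms an NE with them attacking sites $2,1,3$. Against the
first coverage, however, type $2$ would not attack site $1$.
Conitzer~\cite{Con26} already states interchangeability only for generic games,
citing a manuscript that we have not seen, and we claim no priority for the failure
at $q=0$.

\section{Computing Nash Equilibrium}

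We now prove Theorem~\ref{thm:main}(a). The algorithm of~\cite{LCK16} increases the
catcher's resources gradually. We instead search for her threshold $\theta_0$. For
each candidate threshold, we approximately satisfy all conditions except her
resource constraint by finding the fixed point of a contraction. A final linear
program removes the approximation error.

\subsection{Reducing to Approximate Solutions}

For arbitrary vectors $x$ and $\theta$, let $\err(x,\theta)$ be the maximum, over
$i\in N$ and $\psi\in\Psi$, of
\[
-x_{i,\psi},\quad x_{i,\psi}-\ell_{i,\psi},\quad
\Big|\sum_{\phi\in\Psi}x_{i,\phi}-r_i\Big|,\quad
\min\{x_{i,\psi},\,\theta_i-\mu_{i,\psi}\},\quad
\min\{\ell_{i,\psi}-x_{i,\psi},\,\mu_{i,\psi}-\theta_i\}.
\]
This is nonnegative, and it is zero exactly when $x$ is an NE with thresholds
$\theta$. We use a standard rounding argument.

\begin{lemma}\label{lem:round}
There is an $\epsilon_0=2^{-\poly(L)}\le1$ such that, given a typed CE game and a
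rational point with $\err(x,\theta)\le\epsilon_0$, we can compute an exact NE in
polynomial time.
\end{lemma}

\begin{proof}
Replace each minimum in $\err$ by an argument that attains it at the given point.
The resulting function is a maximum of affine functions. It is at least $\err$
everywhere, and equals $\err$ at the given point. Minimizing it is a linear program
whose coefficients come from the game alone. Its optimal value is thus a rational
number in $[0,\epsilon_0]$ whose denominator is at most $2^{\poly(L)}$, for a fixed
polynomial. If $\epsilon_0$ is below the inverse of this bound, the value is $0$,
and an optimal solution is an NE.
\end{proof}

\begin{lemma}\label{lem:ppad}
Computing an exact NE of a typed CE game is in PPAD.
\end{lemma}

\begin{proof}
Let $\Phi(x)_i$ be the Euclidean projection of $x_i+\mu_i(x)$ onto player $i$'s
strategy set. It has the form
$\Phi(x)_{i,\psi}=\clip_{[0,\ell_{i,\psi}]}(x_{i,\psi}+\mu_{i,\psi}(x)-\theta_i)$,
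where $\clip_I$ returns the nearest point of $I$ and $\theta_i$ is computable in
polynomial time. The map $\Phi$ is $2^{\poly(L)}$-Lipschitz. For such maps, finding
$x$ with exponentially small $\|\Phi(x)-x\|_\infty$ is in PPAD~\cite{EY10}. The
formula for $\Phi$ gives
$\err(\Phi(x),\theta)\le2^{\poly(L)}\|\Phi(x)-x\|_\infty$, so
Lemma~\ref{lem:round} applies.
\end{proof}

\subsection{Reducing to a Contraction}

Fix $q\in[0,\infty]$ and a game with exponent $q$. We first find $\lambda$ and $\nu$.
Number the sites and normalize $\nu_1=1$. For $q=\infty$ we have
$\lambda_i=\alpha_{i,1}$ and $\nu_\psi=\alpha_{1,\psi}/\lambda_1$. For finite $q$ we
have $\lambda_i=\beta_{i,1}/\alpha_{i,1}^q$ and
$\nu_\psi=\beta_{1,\psi}/(\lambda_1\alpha_{1,\psi}^q)$. These numbers lie between
$2^{-O(L)}$ and $2^{O(L)}$.

We may also assume that they can be computed to any given number of bits in
polynomial time. To see this for finite $q$, note that if all games with exponent $q$
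have exponent $\infty$ as well, we can use that case instead. Otherwise, some game
with exponent $q$ has a cycle of nonzero $\alpha$-weight. Comparing its two weights
shows that the constant $q$ is a ratio of logarithms of two rational numbers, which we
can build into the algorithm.

Let $C\ge2$ be the least integer that bounds $n$, $m$ and the absolute values of all
data. Put $R=2C^3$, $\epsilon=\epsilon_0/2$ and $\eta=\epsilon/C$. Our variables are
$z=(y,u)\in\mathbb R^\Psi\times\mathbb R^{N^+}$, where $u_i$ stands for $-\theta_i$.
We smooth the evaders' responses by setting
\[
\hat x_{i,\psi}(z)=\clip_{[0,\ell_{i,\psi}]}
\Big(\frac{b_{i,\psi}-\alpha_{i,\psi}y_\psi+u_i}{\eta}\Big).
\]
For a candidate threshold $\theta_0$, define
\[
V_\psi(z)=b_{0,\psi}+\sum_{i\in N^+}\beta_{i,\psi}\hat x_{i,\psi}(z)-\theta_0,
\qquad
V_i(z)=r_i-\sum_{\psi\in\Psi}\hat x_{i,\psi}(z).
\]
The \emph{adjustment map} is $T(z)_v=z_v+\gamma_vV_v(z)$ for $v\in\Psi\cup N^+$. It
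raises the coverage of sites that are worth more than $\theta_0$ to the catcher, and
lowers the thresholds of evaders with unused resources. The step sizes $\gamma_v$ and
the norm depend on $q$:
\begin{align*}
q<\infty:&\quad \gamma_\psi=\gamma/\nu_\psi,\quad\gamma_i=\gamma\lambda_i,
 &&\|z\|=\|z\|_{q+1};\\
q=\infty:&\quad \gamma_\psi=\gamma_i=\gamma,
 &&\|z\|=\max_{i,\psi}\{\nu_\psi|y_\psi|,\ |u_i|/\lambda_i\}.
\end{align*}
Here $\gamma=2^{-\poly(L)}$ is chosen so that $\gamma_v\le\eta/(nmC^2)$ for all $v$.
The next lemma is where the power law is needed.

\begin{lemma}\label{lem:nonexp}
For all $z$ and $z'$, we have $\|T(z')-T(z)\|\le\|z'-z\|$.
\end{lemma}

\begin{proof}
Let $z'-z=(\Delta y,\Delta u)$. For each pair $(i,\psi)$ there is a
$c\in[0,1/\eta]$ with
\[
\hat x_{i,\psi}(z')-\hat x_{i,\psi}(z)=c\,(\Delta u_i-\alpha_{i,\psi}\Delta y_\psi).
\]
So $T(z')-T(z)$ is $z'-z$ plus one contribution from each of the $nm$ pairs. It is
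therefore the average of $nm$ vectors, each equal to $z'-z$ plus $nm$ times the
contribution of one pair. It suffices to bound the norm of each of these vectors.

Fix a pair, drop the subscripts on its stakes, and let $Y=\alpha\Delta y_\psi$ and
$U=\Delta u_i$. The vector for this pair differs from $z'-z$ only in coordinates
$\psi$ and $i$. There it has values $Y'/\alpha$ and $U'$, where
\begin{align*}
Y'&=(1-\sigma)Y+\sigma U, &\sigma&=nm\,c\,\gamma_\psi\alpha\beta,\\
U'&=(1-\rho)U+\rho Y, &\rho&=nm\,c\,\gamma_i .
\end{align*}
By the choice of $\gamma$, both $\sigma$ and $\rho$ lie in $[0,1]$.

If $q=\infty$, then $\alpha=\lambda_i\nu_\psi$. The two coordinates contribute
$\max\{|Y|,|U|\}/\lambda_i$ to the norm, and taking convex combinations cannot
increase this.

If $q<\infty$, let $p=q+1$. By \eqref{eq:power},
$\sigma=\rho\,\alpha\beta/(\lambda_i\nu_\psi)=\rho\,\alpha^p$. Convexity of
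$|\cdot|^p$ now gives
\begin{align*}
\alpha^{-p}|Y'|^p+|U'|^p
&\le\big(\alpha^{-p}(1-\sigma)+\rho\big)|Y|^p+\big(\alpha^{-p}\sigma+1-\rho\big)|U|^p\\
&=\alpha^{-p}|Y|^p+|U|^p=|\Delta y_\psi|^p+|\Delta u_i|^p .\qedhere
\end{align*}
\end{proof}

The last calculation is the classical proof that a stochastic matrix is nonexpansive in
$L^p$ of its stationary measure. The power law ensures that one norm works for all pairs
$(i,\psi)$ at once. At $q=0$ and $q=\infty$, the lemma is an instance of the observation
of Crandall and Tartar~\cite{CT80} on order-preserving maps. Haslebacher~\cite{Has25}
used an $\ell_1$ argument of this kind, followed by discounting, for the ARRIVAL problem.

We also discount. Let $Z=\prod_\psi[0,\ell_{0,\psi}]\times[-R,R]^n$. Choose
$\delta=2^{-\poly(L)}\le1/2$ with $2\delta R\le\epsilon\min_v\gamma_v$, and define
\[
F(z)=\clip_Z\big((1-\delta)\,T(z)\big),
\]
where clipping is done in each coordinate. Clipping is nonexpansive in our norms, so $F$
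is a contraction with factor $1-\delta$. Let $z(\theta_0)\in Z$ be its unique fixed
point, and let $g(\theta_0)=\sum_\psi y_\psi(\theta_0)-r_0$. Any point $z$ and threshold
$\theta_0$ determine a \emph{candidate}: the profile $(y,\hat x(z))$ with thresholds
$\theta_0$ and $\theta_i=-u_i$.

\begin{lemma}\label{lem:fixed}
The candidate of $z(\theta_0)$ has error at most $\max\{\epsilon,|g(\theta_0)|\}$.
Moreover, $g(-R)\ge0\ge g(R)$, and each coordinate of $z(\theta_0)$ is
$\kappa$-Lipschitz in $\theta_0$ for some $\kappa=2^{\poly(L)}$.
\end{lemma}

\begin{proof}
Let $z=z(\theta_0)$. If $z_v$ is above the lower end of its interval, then
$(1-\delta)(z_v+\gamma_vV_v)\ge z_v$. Since $|z_v|\le R$, this gives
$V_v\ge-\epsilon$. Similarly, if $z_v$ is below the upper end, then $V_v\le\epsilon$.

For a site, $V_\psi=\mu_{0,\psi}-\theta_0$, so both of the catcher's minima in $\err$ are
at most $\epsilon$. For an evader, $u_i=-R$ forces $\hat x_{i,\psi}=0$ for all $\psi$, and
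hence $V_i\ge0$. Likewise, $u_i=R$ forces $\hat x_{i,\psi}=\ell_{i,\psi}$ for all $\psi$,
and hence $V_i\le0$. So $|V_i|\le\epsilon$ in every case. By the definition of $\hat x$,
both of the evader's minima are at most $\eta C=\epsilon$. All amounts lie within their
limits. The only remaining term of $\err$ is $|g(\theta_0)|$.

We always have $|\mu_{0,\psi}|\le C+C^3<R-\epsilon$. So $\theta_0=-R$ gives
$V_\psi>\epsilon$ and $y_\psi=\ell_{0,\psi}$ for all $\psi$, while $\theta_0=R$ gives
$V_\psi<-\epsilon$ and $y_\psi=0$. This proves the claim about signs.

Finally, let $F'$ be the map for another threshold $\theta'_0$, and $z'$ its fixed point.
Then $\|z-z'\|\le\|F(z)-F'(z)\|+(1-\delta)\|z-z'\|$. Hence
$\|z-z'\|\le\|F(z)-F'(z)\|/\delta\le2^{\poly(L)}|\theta_0-\theta'_0|$.
\end{proof}

\subsection{Algorithm}

We use the following result.

\begin{theorem}[{Fan and Kim~\cite[Theorem~1]{FK26}}]\label{thm:FK}
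Fix $1\le p\le\infty$. Let $F:[0,1]^k\to[0,1]^k$ be nonexpansive in $\ell_p$, and suppose
that it can be evaluated at dyadic points to any given number of bits in polynomial time.
Given $0<\omega<1$, a deterministic algorithm finds a dyadic point $z$ with
$\|F(z)-z\|_p\le\omega$, using a number of evaluations and bit operations polynomial in $k$
and $\log(1/\omega)$.
\end{theorem}

Our map $F$ sends every cube containing $Z$ into itself, and we can rescale such a cube to
the unit cube. For $q=\infty$, we first apply the rational diagonal change of variables
that turns our norm into $\ell_\infty$. Since $\|z-z(\theta_0)\|\le\|F(z)-z\|/\delta$, we
can approximate each coordinate of $z(\theta_0)$ to within any $\zeta>0$ in time polynomial
in $L$, $\log(1/\zeta)$ and the length of $\theta_0$.

The error of a candidate is $\kappa'$-Lipschitz in $z$ with respect to $\ell_\infty$, for
some $\kappa'=2^{\poly(L)}$. Choose $\zeta=2^{-\poly(L)}$ with $2m\zeta\le\epsilon$ and
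$\kappa'\zeta\le\epsilon$.

\medskip\noindent\textbf{Algorithm 1.}
\begin{enumerate}
\item Set $\theta^-=-R$ and $\theta^+=R$.
\item While $\theta^+-\theta^->\zeta/\kappa$, let $\theta_0$ be the midpoint and compute
$(y,u)$ within $\zeta$ of $z(\theta_0)$. If $\sum_\psi y_\psi\ge r_0$, set
$\theta^-=\theta_0$. Otherwise, set $\theta^+=\theta_0$.
\item Compute a rational $z$ within $\zeta$ of $z(\theta^-)$. Apply Lemma~\ref{lem:round} to
the candidate given by $z$ and $\theta^-$.
\end{enumerate}

\begin{theorem}\label{thm:alg}
For every fixed $q\in[0,\infty]$, Algorithm~1 computes an exact NE of any typed CE game with
exponent $q$ in time polynomial in $L$.
\end{theorem}

\begin{proof}
The inequalities $g(\theta^-)\ge-m\zeta$ and $g(\theta^+)\le m\zeta$ hold initially by
Lemma~\ref{lem:fixed}, and every iteration preserves them. The loop ends after
$O(\log(R\kappa/\zeta))=\poly(L)$ iterations, each of which takes polynomial time. At that
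point $|g(\theta^+)-g(\theta^-)|\le m\zeta$, so $|g(\theta^-)|\le2m\zeta\le\epsilon$. By
Lemma~\ref{lem:fixed}, the candidate of $z(\theta^-)$ has error at most $\epsilon$. The
candidate in Step~3 then has error at most $\epsilon+\kappa'\zeta\le\epsilon_0$, and
Lemma~\ref{lem:round} turns it into an exact NE.
\end{proof}

This proves Theorem~\ref{thm:main}(a).

\section{Future Research}

Our polynomial bound depends on $q$ and on the bit length of the payoffs, and we have not
implemented the algorithm. It would be valuable to have a single practical algorithm for all
exponents, or a strongly polynomial one. Our results also do not bound the number of
iterations of the algorithm in~\cite{LCK16}.

Theorem~\ref{thm:main} classifies the families that are defined by a set of allowed stakes.
Families defined by a condition on the whole stake matrix can be larger. The concordant games
are a natural example: their equilibria are interchangeable, but we do not know whether one can
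be found in polynomial time. Finally, Theorem~\ref{thm:hard} concerns inverse-polynomial
accuracy, and it remains to be seen whether the same boundary holds for equilibria of constant
accuracy.

\begin{thebibliography}{99}\small

\bibitem{CD26} F.~Chen and C.~Daskalakis. Computing fixed points of $\ell_1$-contractions in
polynomial time. arXiv:2612.23939, 2026.

\bibitem{CDT09} X.~Chen, X.~Deng, and S.-H.~Teng. Settling the complexity of computing
two-player Nash equilibria. \emph{Journal of the ACM}, 56(3), 2009.

\bibitem{Con26} V.~Conitzer. Open problem: Computing Bayes-Nash equilibrium in simple security
games. arXiv:2610.08796, 2026.

\bibitem{CT80} M.~G.~Crandall and L.~Tartar. Some relations between nonexpansive and order
preserving mappings. \emph{Proceedings of the AMS}, 78(3), 1980.

\bibitem{DFZ26} C.~Daskalakis, G.~Farina, and B.~H.~Zhang. Polynomial-time computation of
$\ell_p$-contraction fixed points for even $p$. arXiv:2607.23863, 2026.

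\bibitem{EY10} K.~Etessami and M.~Yannakakis. On the complexity of Nash equilibria and other
fixed points. \emph{SIAM Journal on Computing}, 39(6), 2010.

\bibitem{FK26} C.~Fan and J.~Kim. Polynomial-time fixed-point computation in every fixed
$\ell_p$ norm. arXiv:2612.20066, 2026.

\bibitem{Has25} S.~Haslebacher. ARRIVAL: Recursive framework \& $\ell_1$-contraction. In
\emph{ICALP}, 2025.

\bibitem{Kiek09} C.~Kiekintveld, M.~Jain, J.~Tsai, J.~Pita, F.~Ord\'o\~nez, and M.~Tambe.
Computing optimal randomized resource allocations for massive security games. In
\emph{AAMAS}, 2009.

\bibitem{KCP11} D.~Korzhyk, V.~Conitzer, and R.~Parr. Security games with multiple attacker
resources. In \emph{IJCAI}, 2011.

\bibitem{KYKCT11} D.~Korzhyk, Z.~Yin, C.~Kiekintveld, V.~Conitzer, and M.~Tambe. Stackelberg
vs.\ Nash in security games: An extended investigation of interchangeability, equivalence, and
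uniqueness. \emph{Journal of Artificial Intelligence Research}, 41, 2011.

\bibitem{LCK16} Y.~Li, V.~Conitzer, and D.~Korzhyk. Catcher-evader games. In \emph{IJCAI},
2016. Full version: arXiv:1602.01896.

\bibitem{OAI26} OpenAI. Strongly polynomial linear programming. Preprint, November 2026.
Section~8, Theorem~8, as cited in~\cite{FK26}.

\bibitem{Paru08} P.~Paruchuri, J.~P.~Pearce, J.~Marecki, M.~Tambe, F.~Ord\'o\~nez, and
S.~Kraus. Playing games for security: An efficient exact algorithm for solving Bayesian
Stackelberg games. In \emph{AAMAS}, 2008.

\bibitem{Sch78} T.~J.~Schaefer. The complexity of satisfiability problems. In \emph{STOC},
1978.

\end{thebibliography}

\end{document}
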